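# Numberings Optimal for Learning with Bounded Vacillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Stephan called a numbering of all r.e. sets optimal for a learning criterion if it can serve as hypothesis space for every class learnable under that criterion. They showed that optimality for explanatory learning and optimality for vacillatory learning are incomparable. This paper treats the criteria where the learner may finally vacillate among at most $b$ grammars, each with at most $a$ errors, for finite $a$ and $b$. It is shown that every such numbering has a threshold $\theta\in\{1,2,\ldots,\infty\}$: it is optimal for the criterion iff $b\ge\theta$, whatever $a$ is. The main result is that every threshold occurs. Effective optimality for any one of these criteria, however, is equivalent to $K$-acceptability. Finally, if the threshold is finite and $b\ge2$, then the numbering loses no class of infinite languages which is learnable with $b$ error-free grammars.

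## 1 Introduction

In Gold's model [7], a learner reads a listing of an r.e. language and keeps proposing grammars for it. Explanatory learning asks that the proposals settle on one correct grammar. Vacillatory learning asks only that they eventually stay within a finite set of correct grammars. Case [3] graded these requirements by permitting at most $b$ final grammars, each wrong on at most $a$ numbers. He showed that every additional grammar and every additional error increases the learning power. This criterion is called $(a,b)$-learning below, and $b$-learning when $a=0$.

Grammars are indices in a numbering, and the choice of the numbering matters. Freivalds, Kinber and Wiehagen [5] showed this for one-one numberings of functions, and Jain and Stephan [9] for one-one numberings of languages. Case, Jain and Suraj [4] studied hypothesis spaces into which programs can be translated in the limit. Jain and Stephan [10] then asked which numberings are *optimal* for a criterion, in that no learnable class is lost by using them. A numbering is *effectively optimal* if, in addition, learners can be converted to it by an algorithm.

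The closest earlier results are the following three from [10].

- The numberings effectively optimal for explanatory learning are the $K$-acceptable ones. For vacillatory learning, it is necessary and sufficient that an upper bound on an index of $W_e$ can be computed from $e$ in the limit (Theorem 6 there).
- Some numbering is effectively optimal for vacillatory learning but not optimal for explanatory learning (Theorem 10 there).
- Some numbering is optimal for explanatory learning but not for vacillatory learning (Theorem 13 there).

These results put no bound on the number of final grammars. The present work determines how far they can be improved when there is one.

Theorem 7 shows that optimality for $b$-learning implies optimality for $(b+1)$-learning. Theorem 8 shows that a finite bound on the number of errors has no influence on optimality. So each numbering has a *threshold*, the least $b$ for which it is optimal. In particular, the third result above cannot be improved to any bounded form of vacillation.

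The second result can be improved a great deal. Theorem 11, the main result, gives for every $c\ge2$ a numbering of threshold exactly $c$. This numbering is optimal for $c$-learning and effectively optimal for vacillatory and behaviourally correct learning. Nevertheless, some class which is ordinarily learnable from its first datum needs $c$ final grammars in it. Thus the notions of optimality form an infinite strictly increasing chain.

Two further results mark the limits of this example. By Theorem 10, effective optimality for a single pair $(a,b)$ already implies $K$-acceptability, so the whole chain collapses in the effective case. By Theorem 18, a finite threshold above $2$ can only be witnessed, for error-free learning, by classes containing finite languages.

## 2 Preliminaries

Recursion-theoretic notation follows Soare [11]. $W_0,W_1,W_2,\ldots$ is an acceptable numbering of the r.e. sets, and $K$ is the halting problem. A *numbering* $A$ is a uniformly r.e. sequence $A_0,A_1,A_2,\ldots$ of sets. It is *universal* if every r.e. set occurs in it. It is *$K$-acceptable* if some $K$-recursive function $h$ satisfies $A_{h(e)}=W_e$ for all $e$.

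The parts $W_{e,s}$ and $A_{e,s}$ enumerated in $s$ steps contain only numbers below $s$. The pairing function satisfies $\langle x,y\rangle\ge x,y$. Write $X{\restriction}m$ for $X\cap\{0,\ldots,m-1\}$, and $X=^aY$ if $X$ and $Y$ differ on at most $a$ numbers.

A *text* for $L$ is an infinite sequence over $\mathbb N\cup\{\#\}$ in which exactly the numbers in $L$ occur. $T[n]$ is the prefix of $T$ of length $n$, and $\mathrm{content}(\sigma)$ is the set of numbers in $\sigma$. Finite sequences are identified with their codes and ordered accordingly. Learners are recursive. They can be taken to be total, as a learner may repeat its last conjecture while it computes the next one.

**Definition 1 (Case [3]).** Let $a\ge0$ and $b\ge1$ be natural numbers. A learner $M$ *$(a,b)$-learns* $L$ using $A$ iff for every text $T$ for $L$ there is a set $I$ of at most $b$ indices such that $A_e=^aL$ for all $e\in I$ and $M(T[n])\in I$ for almost all $n$. A class is $(a,b)$-learnable using $A$ iff one learner $(a,b)$-learns all its members using $A$. One writes $b$ for $(0,b)$. If no numbering is named, $W$ is meant.

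So $1$-learning is explanatory learning. *Vacillatory* learning is the case where $a=0$ and $I$ is merely finite. *Behaviourally correct* learning asks that almost all conjectures are correct. *Finite* learning asks that the learner makes just one conjecture, a correct one.

**Definition 2 (Jain and Stephan [10]).** A universal numbering $A$ is *optimal* for a criterion iff every class learnable under this criterion is so learnable using $A$. It is *effectively optimal* iff an algorithm converts each learner $M$ into one which learns, using $A$, every set that $M$ learns using $W$.

A *$b$-tuple learner* outputs $b$-tuples of indices. It learns $L$ with $a$ errors using $A$ iff, on every text for $L$, it converges to a tuple having an entry $e$ with $A_e=^aL$. Errors are permitted only where they are mentioned. The next proposition combines known arguments of Case [3] and of Jain and Sharma [8]. It will be used without further reference.

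**Proposition 3.** *A class is $(a,b)$-learnable using $A$ iff a $b$-tuple learner learns it with $a$ errors using $A$. Both conversions of learners are effective.*

**Proof.** Let a tuple learner be given. On $T[n]$, measure each entry $e$ of its tuple by the largest $m\le n$ with $A_{e,n}{\restriction}m=^a\mathrm{content}(T[n]){\restriction}m$. Output an entry of largest measure. The measure tends to infinity if $A_e=^aL$ and is bounded otherwise.

Conversely, let $M$ $(a,b)$-learn $L$. For $\sigma$ with content in $L$, let
$$I(\sigma)=\{M(\sigma\tau):\mathrm{content}(\tau)\subseteq L\}.$$
Some $\sigma$ has $|I(\sigma)|\le b$. Otherwise one could build a text for $L$ on which $M$ leaves each set of at most $b$ indices infinitely often. The least such $\sigma$ and the set $I(\sigma)$ can be found in the limit. As $\sigma$ extends to a text for $L$, some $e\in I(\sigma)$ has $A_e=^aL$. Output $I(\sigma)$, padded by repetition. □

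**Remark 4.** A sequence $\sigma$ is *stabilizing* for a tuple learner $M$ on $X$ iff $\mathrm{content}(\sigma)\subseteq X$ and $M(\sigma\tau)=M(\sigma)$ whenever $\mathrm{content}(\tau)\subseteq X$. The following facts go back to Blum and Blum [1] and Fulk [6].

- (S1) If $M$ learns $X$, then it has a stabilizing sequence on $X$, and its tuple on every such sequence has a correct entry. The same holds with errors.
- (S2) If $\sigma$ is stabilizing on $X$ and $\mathrm{content}(\sigma)\subseteq Y\subseteq X$, then $\sigma$ is stabilizing on $Y$.
- (S3) The oracle $K$ decides whether $\sigma$ is stabilizing on $W_e$.

Let $s_M(X)$ be the least stabilizing sequence, if there is one. In that case let $m_M(X)$ be the least $m$ such that all sequences $\rho\le s_M(X)$ have content below $m$ and no $\rho<s_M(X)$ is stabilizing on $X{\restriction}m$. By (S2) one has the following.

- (S4) If $m=m_M(X)$, $Y{\restriction}m=X{\restriction}m$ and $s_M(X)$ is stabilizing on $Y$, then $s_M(Y)=s_M(X)$ and $m_M(Y)=m$.

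**Remark 5.** A partial map $F$ on sets is *computable in the limit* if some machine converges to $F(X)$ on every text for every $X$ in its domain. The map $s_M$ is an example. Suppose that an algorithm with oracles $X$ and $K$ halts on inputs which are computable in the limit. Then its output is computable in the limit, since the oracles can be approximated by $\mathrm{content}(T[n])$ and $K_n$.

The oracle $K$ also decides whether $A_e$ equals an explicitly given finite set. Hence it finds indices of finite sets in any universal numbering.

## 3 The Threshold of a Numbering

Optimality says nothing about the behaviour of a learner outside the class. The next proposition supplies the convergence which is needed there.

**Proposition 6.** *Let $A$ be optimal for $b$-learning. Let $F$ be computable in the limit and assign a $b$-tuple of $W$-indices to each $L\in S$. Then some $G$ computable in the limit assigns a $b$-tuple of $A$-indices to each $L\in S$, such that $G(L)$ contains an index of $L$ whenever $F(L)$ does.*

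**Proof.** The class $S'$ of those $L\in S$ which have an index in $F(L)$ is $b$-learnable. Let $N$ be a $b$-tuple learner for $S'$ using $A$. For $L\in S$, look for the least object of one of two kinds:

- a stabilizing sequence $\tau$ for $N$ on $L$;
- a number below which all sets named in $F(L)$ differ from $L$.

If $L\in S'$, objects of the first kind exist and those of the second kind do not. If $L\notin S'$, objects of the second kind exist. Each candidate can be checked in the limit, so the least one is found in the limit. Let $G(L)=N(\tau)$ for the first kind and $G(L)=(0,\ldots,0)$ for the second. □

**Theorem 7.** *A numbering which is optimal for $b$-learning is optimal for $(b+1)$-learning.*

**Proof.** Let $A$ be optimal for $b$-learning and let $M$ be a $(b+1)$-tuple learner for $S$. For $L\in S$ write $M(s_M(L))=(e_0,e_1,\ldots,e_b)$. Apply Proposition 6 to $(e_1,\ldots,e_b)$ and obtain $A$-indices $(i_1,\ldots,i_b)$. Then $L$ is among $W_{e_0},A_{i_1},\ldots,A_{i_b}$.

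Now keep $i_1$ and translate $i_2,\ldots,i_b$ back into $W$-indices. Together with $e_0$ these form a $b$-tuple. A second application of Proposition 6 turns it into $A$-indices $(j_1,\ldots,j_b)$. The tuple $(i_1,j_1,\ldots,j_b)$ is computable in the limit and contains an $A$-index of $L$. □

The first half of the next proof uses a familiar device from the study of anomalies [2, 3]: one deletes elements outside a stabilizing sequence.

**Theorem 8.** *Let $a,b\ge1$. A universal numbering $A$ is optimal for $(a,b)$-learning iff it is optimal for $b$-learning. If it is effectively optimal for $(a,b)$-learning, then it is effectively optimal for $b$-learning.*

**Proof.** First let $A$ be optimal for $(a,b)$-learning and let $M$ be a $b$-tuple learner for $S$. Consider the sets $L-E$ with $L\in S$, $E\subseteq L$, $|E|\le a$ and no element of $E$ below $m_M(L)$. By (S2) and (S4), $s_M(L-E)=s_M(L)$. So the map $X\mapsto M(s_M(X))$ learns all these sets with $a$ errors. Let the $b$-tuple learner $N$ do the same using $A$.

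For $L\in S$ let $\tau=s_N(L)$ and
$$Y=\{x\in L:x\ge m_M(L)\}-\mathrm{content}(\tau).$$
One can determine in the limit whether $|Y|<a(2ab+1)$. If so, the finite set $L$ and an $A$-index for it are found in the limit. Otherwise output $N(\tau)$.

To see that $N(\tau)$ is then correct, choose $2ab+1$ disjoint sets $E\subseteq Y$ of size $a$. For each of them, $\tau$ is stabilizing on $L-E$, so $N(\tau)$ names a set $H=^aL-E$. One such $H$ serves at least $2a+1$ of the sets $E$. As $H=^{2a}L$, one of these $E$ is contained in $H$. Its elements account for all $a$ permitted differences between $H$ and $L-E$, and so $H=L$. All steps are uniform, which gives the effective statement too.

For the converse, let $A$ be optimal for $b$-learning and let the $b$-tuple learner $M$ learn $S$ with $a$ errors. For a set $X$ with $\sigma=s_M(X)$ and $M(\sigma)=(e_1,\ldots,e_b)$, put
$$H_i(X,m)=(X{\restriction}m)\cup\{x\in W_{e_i}:x\ge m\}.$$
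Call $i$ *alive at $m$* if $W_{e_i}{\restriction}m=^aX{\restriction}m$.

We define partial maps $m_0,m_1,\ldots$ in rounds, starting with $m_0=m_M$. Each $m_k(X)$ is at least $m_0(X)$. It is computed from $\sigma$ with oracles $X$ and $K$, where only $X{\restriction}m_k(X)$ is consulted. Hence (S4) holds with $m_k$ in place of $m_M$. Let $S_k$ be the class of all $X$ such that $X=H_i(X,m_k(X))$ for some $i$. This class is $b$-learnable, so it has a $b$-tuple learner $N_k$ using $A$.

Round $k$ works with $m=m_k(X)$ and with the sets $H_i=H_i(X,m)$ for the $i$ alive at $m$.

1. If $\sigma$ is not stabilizing for $M$ on one of these sets $H_i$, find $m'>m$ such that it is not stabilizing on $H_i{\restriction}m'$. Put $m_{k+1}(X)=m'$.
2. Otherwise search with $K$ for a sequence $\tau$ stabilizing for $N_k$ on all these sets, or for an $m'>m$ below which two of them differ. If $\tau$ is found first, finish with output $N_k(\tau)$. If $m'$ is found first, put $m_{k+1}(X)=m'$.

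Let $X=L\in S$. An $i$ with $W_{e_i}=^aL$ is always alive and always has $H_i=^aL$. In case 2, all the sets considered belong to $S_k$ by (S4). Therefore the search ends, and any output names a set which is $=^aL$.

If $m_{k+1}(L)$ is defined, some $i$ alive at $m_k(L)$ has $H_i{\restriction}m_{k+1}(L)\ne L{\restriction}m_{k+1}(L)$. Thus $W_{e_i}$ has an error $x$ with $m_k(L)\le x<m_{k+1}(L)$. This happens at most $a+1$ times for each $i$. The procedure therefore finishes by round $b(a+1)$ and needs only finitely many of the learners $N_k$. By Remark 5, $S$ is $(a,b)$-learnable using $A$. □

Define the *threshold* $\theta(A)$ as the least $b$ such that $A$ is optimal for $b$-learning, and as $\infty$ if there is none.

**Corollary 9.** *For all finite $a\ge0$ and $b\ge1$, a universal numbering $A$ is optimal for $(a,b)$-learning iff $b\ge\theta(A)$.*

Acceptable numberings have threshold $1$. Friedberg numberings have threshold $\infty$, since for each of them some finitely learnable class is not even vacillatorily learnable using it [10, Remark 34].

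## 4 Effective Optimality

The next result extends the characterization of effective optimality for explanatory learning in [10]. The idea is to occupy all but one of the learner's grammars with finite sets, which $K$ can recognize.

**Theorem 10.** *For all finite $a\ge0$ and $b\ge1$, a universal numbering $A$ is effectively optimal for $(a,b)$-learning iff it is $K$-acceptable.*

**Proof.** If $A$ is $K$-acceptable, translate the final tuple of a tuple learner in the limit. For the converse one may assume $a=0$, by Theorem 8.

Given $e$, we enumerate sets $U_1,\ldots,U_b$ with $U_b=W_e$. By the recursion theorem, their indices can be used in the construction. The constant learner which outputs these indices learns all $U_i$. So the construction can also use a $b$-tuple learner $N$ which learns all $U_i$ using $A$.

In particular, $\tau=s_N(W_e)$ exists. Let $\tau_0,\tau_1,\ldots$ be its usual recursive approximation, with $\mathrm{content}(\tau_s)\subseteq W_{e,s}$. At stage $s$, let $t\le s$ be least with $\tau_t=\tau_{t+1}=\cdots=\tau_s$. If $W_{e,s}-W_{e,t}$ has at least $b$ elements, let $x_1,\ldots,x_b$ be the first $b$ in the order of enumeration, and enumerate $W_{e,t}\cup\{x_i\}$ into $U_i$ for each $i<b$.

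Using $K$, compute the final value of $t$ and decide whether $|W_e-W_{e,t}|\ge b$. If not, then $K$ computes the finite set $W_e$ and an $A$-index for it. Otherwise $U_i=W_{e,t}\cup\{x_i\}$ for $i<b$. The $b$ sets $U_i$ are then distinct, and $\tau$ is stabilizing for $N$ on each. Hence the entries of $N(\tau)$ are indices of exactly these sets. With $K$, discard the indices of $U_1,\ldots,U_{b-1}$. The remaining entry is an $A$-index of $W_e$. □

## 5 Every Threshold Occurs

The last proof builds a class which knows its own learner in $A$. Mere optimality does not provide this knowledge, and the following theorem exploits that.

**Theorem 11.** *For every $c\ge2$ there is a universal numbering $A$ with the following properties.*

(a) *$A$ is optimal for $c$-learning.*

(b) *Some finitely learnable class is not $(c-1)$-learnable using $A$.*

(c) *$A$ is effectively optimal for vacillatory and for behaviourally correct learning.*

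*In particular, $\theta(A)=c$.*

**Proof.** Let $C_n=\{\langle n,y\rangle:y\in\mathbb N\}$ be the $n$-th *column* and $C_n[x]=\{\langle n,y\rangle:y\le x\}$. The class for (b) has one member $X_n$ in each column, which is either $C_n$ or some $C_n[x]$.

The idea is to give every index one of $c$ colours, and to let a finite $X_n$ have small indices in one colour only. A learner with $c-1$ indices leaves a colour unused and can be trapped. A learner with $c$ grammars has to be rearranged so that its grammar for $X_n$ receives the right colour. This can fail if a grammar lags behind the others, or if it reaches $X_n$ unexpectedly. For each learner, we make both events predictable on a suitable set of columns and grant an exemption from the colour rule on the other columns.

As in several constructions of [10], an index of $A$ copies $W_e$ at permitted stages only. The columns are selected along the true path of a tree, in the manner of tree arguments [11].

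*Notation.* Indices of $A$ are identified with triples $(k,w,e)$, where $k\in\{1,\ldots,c\}$ is the *colour* and $w,e\in\mathbb N$. Let $M_0,M_1,\ldots$ and $N_0,N_1,\ldots$ be effective lists of total $c$-tuple and $(c-1)$-tuple learners, respectively, containing a delayed version of every such learner.

For a tuple learner $M$, let $\sigma(M,n,s)$ be the least $\sigma<s$ with content in $C_n$ such that $M(\sigma\rho)=M(\sigma)$ for all $\rho<s$ with content in $C_n$. If there is none, let it be $s$. As $s$ grows, this converges to $s_M(C_n)$ if that exists, and tends to infinity otherwise.

The construction has a parameter $z$, to be fixed by the recursion theorem. Put
$$f_s(w,n)=w+|\{y:\langle w,n,y\rangle\in W_{z,s}\}|,\qquad f(w,n)=\lim_s f_s(w,n)\le\infty.$$

*Strategies and plays.* A *position* is a triple $(s,x,k)$ consisting of a stage $s$, a number $x\le s$ and a colour $k$. A *strategy* maps a column number and a finite sequence of positions to a move. A move is either "stay" or a *request* for a colour, and the move on the empty sequence is a request.

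A *play* of a strategy on column $n$ is an infinite sequence of positions with increasing stages, subject to these rules.

- The first position has the colour first requested.
- If the move after $(s,x,k)$ is "stay", the next position has the same $x$ and $k$.
- If that move requests $m$, the next position is $(s',x',m)$ with $x'>s$.

A *session* of a play is a maximal block of positions with the same $x$. Strategies are numbered as follows.

Strategy $2j$ attacks $N_j$. Its first request is $1$. After a position $(s,x,k)$ it computes $\sigma=\sigma(N_j,n,s)$. It stays iff

- no entry of $N_j(\sigma)$ has colour $k$, and
- $x$ exceeds the code $\sigma$, all elements of $\mathrm{content}(\sigma)$, and $f_s(w,n)$ for every entry $(k',w,e)$ of $N_j(\sigma)$.

Otherwise it requests the least colour which no entry of $N_j(\sigma)$ has.

The odd strategies use *tests*. For $1\le i\le c$, let $V_{j,i}(n,s)=W_{e,s}\cap C_n$, where $e$ is the $i$-th entry of $M_j(\sigma(M_j,n,s))$. A test is applied to a column $n$, a stage $r$, a colour $m$ and a position $(s,x,k)$.

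- Test $(j,i)$ succeeds iff $C_n[r]\subseteq V_{j,i}(n,s)$.
- Test $(j,i,h)$, for a colour $h$, succeeds iff either $m\ne h$, or both $k=h$ and $C_n[x]\subseteq V_{j,i}(n,s)$.

Fix an effective list of all these tests.

Strategy $[d,u,v]=2\langle d,u,v\rangle+1$ designates some positions as *main* and simulates $v$ on those. When $v$ stays, it stays too, and the next position is main. When $v$ requests a colour $m$, including at its first move, let $r$ be the stage of the last main position, or $0$ if there is none. The strategy now makes a *detour*: it simulates $u$ from scratch and copies the moves of $u$. Before passing a position to $u$, it applies the $d$-th test to $n$, $r$, $m$ and this position.

The first success ends the detour. If the successful position has colour $m$, it becomes the next main position. Otherwise the strategy requests $m$, and the answer becomes the next main position.

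Since $u,v<[d,u,v]$, this defines uniformly recursive total strategies. Every play of $[d,u,v]$ has one of two forms. Either it ends in an infinite detour, whose positions form a play of $u$, or its main positions form a play of $v$. For the latter, note that a detour begins with a request, so its positions have $x$ larger than all earlier main stages.

*The numbering.* The *canonical play* on column $n$ is the play $(s,x_{n,s},k_{n,s})_{s\in\mathbb N}$ of strategy $n$ in which $x_{n,0}=0$ and a request after stage $s$ is answered with $x_{n,s+1}=s+1$. Let
$$X_n=\bigcup_sC_n[x_{n,s}].$$
If there are infinitely many sessions, then $X_n=C_n$. Otherwise let $x_n$ and $k_n$ be the final values. The class $\{X_n:n\in\mathbb N\}$ is finitely learnable, since any datum reveals $n$.

Call stage $s$ *blocked* for $(k,w,e)$ if there is an $n$ with
$$W_{e,s}=C_n[x_{n,s}],\qquad k\ne k_{n,s},\qquad x_{n,s}>f_s(w,n).$$
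Let $A_{(k,w,e)}$ be the union of the sets $W_{e,s}$ over all unblocked $s$.

**Claim 12.** *If $W_e$ is a finite set $X_n$ with $k\ne k_n$ and $x_n>f(w,n)$, then $A_{(k,w,e)}$ is a proper subset of $X_n$. In all other cases $A_{(k,w,e)}=W_e$.*

In the first case, $W_{e,s}=X_n$ implies $s>x_n$. The last session has then begun, so $s$ is blocked. For the second statement, suppose that almost all stages are blocked. They are all blocked by the same $n$, and $W_e=X_n$. No stage with $x_{n,s}=s$ is blocked by $n$, because $\langle n,s\rangle\notin W_{e,s}$. So $X_n$ is finite and the first case holds. This proves the claim.

As $f(w,n)\ge w$, the numbering is universal. Replacing a conjecture $e$ made on $\sigma$ by $(1,|\sigma|,e)$ converts behaviourally correct learners. Moreover, one of $(1,0,e),\ldots,(c,0,e)$ is an index of $W_e$. By the characterization from [10] quoted in the introduction, $A$ is effectively optimal for vacillatory learning. This gives (c).

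*The tree.* A *node* is a finite sequence over $\mathbb N\cup\{\infty\}$. Uniformly in the node $p$, we define a partial $K$-recursive map. It assigns to a strategy $u$ a column $n_p(u)$ and a program enumerating a subsequence $P_p(u)$ of the canonical play on that column. For the empty node, the column is $u$ and the subsequence is the whole play. For $p$ of length $d$, proceed as follows.

- To compute $P_{p\infty}(u)$, search through all $v$ in parallel for a detour in $P_p([d,u,v])$ which begins and never ends. Take the positions of the first one found.
- For $u\in\mathbb N$, let $P_{pu}(v)$ consist of the main positions of $P_p([d,u,v])$.

In both cases the column is inherited. The oracle $K$ can check whether a given detour begins and whether it ends. These instructions also make sense when the enumerated sequences are finite.

The empty node is *true*. If $p$ is true and $P_{p\infty}$ is total, then $p\infty$ is true. If $p$ is true and $u$ is least with $P_{p\infty}(u)$ undefined, then $pu$ is true. In the latter case no play $P_p([d,u,v])$ has an infinite detour. By induction, for every true $p$:

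- $P_p$ is total, and $P_p(u)$ is a play of $u$ on column $n_p(u)$;
- $n_p(u)\ge u$;
- the range of $n_p$ is contained in that of $n_q$ for each prefix $q$ of $p$.

Say that a node $p$ *exempts* $n$ if the following hold.

- (E1) For all prefixes $q$ of $p$, including $p$, and all $u\le n$, the value $n_q(u)$ is defined. Moreover $n_p(u)\ne n$ for these $u$.
- (E2) For all proper prefixes $q$ of $p$, the value $n_q(2|q|)$ is defined and differs from $n$.
- (E3) For all prefixes $qu$ of $p$ with $u\in\mathbb N$, the map $P_{q\infty}$ is defined on all numbers below $u$.
- (E4) For all such prefixes, $P_{q\infty}(u)$ is undefined.

Conditions (E1)–(E3) are r.e. in $K$, and (E4) is $\Pi_2$. Consider the following relation of $(w,n)$:

> $w=\langle p,t\rangle$, conditions (E1)–(E3) for $p$ and $n$ are verified in $t$ steps with oracle $K$, and (E4) holds.

This relation is $\Pi_2$ uniformly in $z$. So there is a recursive $g$ such that it holds iff $\langle w,n,y\rangle\in W_{g(z)}$ for infinitely many $y$. Fix $z$ with $W_z=W_{g(z)}$. Then $f(w,n)=\infty$ exactly when the relation holds.

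**Claim 13.** *If $p$ is the true node of length $j$, then no node exempts $n=n_p(2j)$.*

Prefixes of $p$ fail (E1), since $n$ is in the range of their column maps. Proper extensions of $p$ fail (E2). Any other node $p'$ branches off from $p$ after a longest common prefix $q$.

If $p'$ continues with some $u\in\mathbb N$, then (E3) and (E4) would make $qu$ true, which it is not. If $p'$ continues with $\infty$, then $p$ continues with some $u\in\mathbb N$, and $P_{q\infty}(u)$ is undefined. Here $n=n_q([|q|,u,v])\ge u$ for some $v$, so $p'$ fails (E1). This proves the claim.

**Claim 14.** *For this $n$, the learner $N_j$ does not learn $X_n$ using $A$.*

The canonical play on column $n$ contains a play of strategy $2j$ as a subsequence. If $N_j$ has no stabilizing sequence on $C_n$, then $\sigma(N_j,n,s)$ tends to infinity and this strategy makes infinitely many requests. So $X_n=C_n$, and $N_j$ does not learn it by (S1).

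Otherwise $\sigma(N_j,n,s)$ converges to a stabilizing sequence $\sigma$. By Claim 13, the numbers $f_s(w,n)$ for the entries of $N_j(\sigma)$ converge too. After a sufficiently late request the strategy would stay forever, so it makes only finitely many requests. Hence $X_n$ is finite, and $x_n$ and $k_n$ satisfy the conditions for staying at the limit values. By (S2), $\sigma$ is stabilizing on $X_n$. By Claim 12, no entry of $N_j(\sigma)$ is an index of $X_n$. This proves the claim, and (b) follows.

*Rearranging a learner.* For (a), let $M=M_j$ learn a class $S$ using $W$. Fix a true node $p$ long enough to have an entry for each test $(j,i)$ and $(j,i,h)$; the entry for the $d$-th test is $p(d)$. Call $i$ *kept* if the entry for $(j,i)$ is in $\mathbb N$. Let $I_h$ be the set of kept $i$ for which the entry for $(j,i,h)$ is in $\mathbb N$.

Consider a column $n=n_p(u)$ such that $\sigma=s_M(C_n)$ exists, and put $P=P_p(u)$. Let $t$ be a stage from which on $\sigma(M,n,s)=\sigma$. Let $V_i=W_{e_i}\cap C_n$, where $M(\sigma)=(e_1,\ldots,e_c)$. Call a session of $P$ *late* if the position of $P$ immediately before it has a stage $r\ge t$.

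**Claim 15.**

(i) *If $i$ is not kept, then $V_i\ne C_n$.*

(ii) *If $i$ is kept and $r$ is the stage of $P$ immediately before a late session, then $C_n[r]\subseteq V_i$.*

(iii) *If $i$ is kept, $X_n$ is finite and $x_n\ge t$, then $X_n\subseteq V_i$ iff $i\in I_{k_n}$.*

The play $P$ arises from the canonical play by passing, for each entry of $p$, to an infinite detour or to the main positions.

For (i), test $(j,i)$ fails throughout an infinite detour with a fixed $r$. So $C_n[r]\not\subseteq V_i$.

For (ii), consider the main positions belonging to test $(j,i)$. They include the position of stage $r$. Let $r'\ge r$ be their last stage in the same session. The detour following $r'$ ends at a stage $s>t$ with $C_n[r']\subseteq V_{j,i}(n,s)\subseteq V_i$.

For (iii), put $h=k_n$. If $i\notin I_h$, then test $(j,i,h)$ fails at infinitely many positions $(s,x_n,h)$, so $X_n\not\subseteq V_i$. If $i\in I_h$, consider the first main position for this test in the last session. It answers a request for $h$. The detour for such a request can end only at a position of colour $h$, so it ended at this very position. Its stage $s$ is at least $x_n\ge t$, and thus $X_n\subseteq V_{j,i}(n,s)\subseteq V_i$. This proves the claim.

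Now enumerate sets $U_1,\ldots,U_c$, uniformly in $n$, $t$ and the program for $P$. At each position $(s,x,k)$ of a late session preceded by stage $r$, do the following.

1. Enumerate $C_n[r]$ into all the sets. If $I_k\ne\emptyset$, enumerate $C_n[x]$ into $U_k$.
2. Extend a one-one assignment of the sets to kept numbers, which is begun afresh in each session. At the start of the session, every kept $i\notin I_k$ receives a set. Thereafter, an $i\in I_k$ receives a set as soon as $V_{j,i}(n,s)\not\subseteq C_n[x]$. The set $U_k$ is handed out only when no other set is left.
3. If $i$ has received a set, enumerate $V_{j,i}(n,s)$ into it.

**Claim 16.** *Suppose that $P$ has a late session and $i$ is kept. Then $V_i$ is among $U_1,\ldots,U_c$. If $V_i=X_n$ is finite, then $U_{k_n}=X_n$.*

If there are infinitely many sessions, all these sets equal $C_n$, by step 1 and Claim 15(ii). Otherwise the last session is late. Let $r$ be the stage before it and put $k=k_n$. Everything enumerated before that session lies in $C_n[r]$, which is contained in $X_n$ and in $V_i$.

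By Claim 15(iii), $i$ receives a set in the last session iff $V_i\ne X_n$. That set becomes $V_i$, except possibly when it is $U_k$ and $I_k\ne\emptyset$. In that case $i$ is the last of all $c$ numbers to be served, so $i\in I_k$. Thus $X_n\subseteq V_i$, and again $U_k=V_i$. Finally, if $V_i=X_n$, then $I_k\ne\emptyset$ and $U_k$ is not handed out. So $U_k=X_n$, which proves the claim.

*The new learner.* For $L\in S$, compute $(d_1,\ldots,d_c)=M(s_M(L))$ in the limit. To *use* a number $w$ means to output $((1,w,d_1),\ldots,(1,w,d_c))$. By Claim 12 this is correct unless $L$ is a finite $X_n$ with $x_n>f(w,n)$.

Determine in the limit whether $L$ is a nonempty subset of one column $C_n$. If not, use $0$. For the finitely many columns $n_q(2|q|)$ with $q$ a proper prefix of $p$, use a sufficiently large constant. For any other column, search with oracles $L$ and $K$ for one of the following.

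1. A number $y$ with $\langle n,y\rangle\notin L$. Use $y$.
2. A last session of the canonical play on column $n$. Use $x_n$.
3. A verification of (E1)–(E3) for $p$ and $n$, in $t'$ steps say. Use $\langle p,t'\rangle$.
4. All of these: a $u$ with $n=n_p(u)$; the sequence $\sigma=s_M(C_n)$, with $\mathrm{content}(\sigma)\subseteq L$; a stage $t$ as above; a late session of $P_p(u)$; and an element of $L-V_i$ for every $i$ which is not kept. Output $((1,0,u_1),\ldots,(c,0,u_c))$, where $W_{u_k}=U_k$.

The first three outputs are correct by Claim 12. For the third, recall that a true node satisfies (E4). In the fourth case, $\sigma$ is stabilizing on $L$, so $L=V_i$ for some $i$, and this $i$ is kept. Claims 16 and 12 show that the output contains an index of $L$.

It remains to see that the search ends. If cases 1–3 do not apply, then $L=C_n=X_n$ and $n$ is in the range of $n_p$. As $M$ learns $L$, the sequence $s_M(C_n)$ exists. There are infinitely many sessions, and Claim 15(i) provides the required elements. So case 4 applies. By Remark 5, $S$ is $c$-learnable using $A$. This proves (a). □

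## 6 Classes of Infinite Languages

The class in Theorem 11(b) contains finite sets. This section shows that they cannot be avoided when $c\ge3$.

Fix a tuple learner $M$ using $W$ and a place $i$ in its tuples. The *label* of a set $X$ is
$$\ell(X)=(s_M(X),\,m_M(X),\,X{\restriction}m_M(X)),$$
coded as a number. For $\ell=(\sigma,m,D)$, write $D_\ell=D$ and let $E_\ell$ be the set named by the $i$-th entry of $M(\sigma)$. Call $\ell$ *proper* if it is the label of $E_\ell$. The oracle $K$ decides properness. If $\ell$ is proper, then by (S2) and (S4) every $Y$ with $D_\ell\subseteq Y\subseteq E_\ell$ has label $\ell$.

The next proposition allows one to name a single index in advance, which will be correct should a given event occur later.

**Proposition 17.** *Let $\theta(A)$ be finite and let $R$ be r.e. in $K$. There is a partial $K$-recursive $g$ such that, for every proper $\ell$:*

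- *$\ell\in R$ or $g(\ell)$ is defined;*
- *if both hold and $E_\ell$ is infinite, then $A_{g(\ell)}=E_\ell$.*

**Proof.** Choose $c\ge2$ such that $A$ is optimal for $c$-learning. Let $M_0,M_1,\ldots$ list the $c$-tuple learners as before, now using $A$.

Let an index of a partial $K$-recursive function $\pi$ with values of the form $(j,\tau)$ be given. Its graph is $\Sigma_2$. So one can effectively make successive guesses at $\pi(\ell)$, such that there is a last guess iff $\pi(\ell)$ is defined, and a last guess is correct.

Enumerate sets $U_{\ell,1},\ldots,U_{\ell,c}$, using at stage $s$ only elements of $E_{\ell,s}$. When $(j,\tau)$ is guessed at stage $t$, do the following for as long as the guess stands.

1. Enumerate $E_{\ell,t}$ into all the sets, and put $B=E_{\ell,t}\cup D_\ell\cup\mathrm{content}(\tau)$.
2. Wait until $E_\ell$ contains $B$ and $c$ further elements $x_1,\ldots,x_c$. Enumerate $B\cup\{x_k\}$ into $U_{\ell,k}$ for each $k$.
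3. Wait until the set named by the first entry of $M_j(\tau)$ contains some $x_k$. For the first such $k$ found, let $U_{\ell,k}$ copy $E_\ell$.

If $\pi(\ell)$ is undefined, all these sets equal $E_\ell$. Let $\mathcal U$ consist of the sets $U_{\ell,k}$ with $\ell$ proper and $D_\ell\subseteq U_{\ell,k}$. This class is $c$-learnable by computing the label.

Call $j$ *refuted* if $M_j$ has a stabilizing sequence $\tau$ on some $U\in\mathcal U$ such that $M_j(\tau)$ contains no $A$-index of $U$. This is r.e. in $K$, uniformly in the index of $\pi$. The construction has the following property.

(∗) Let $\ell$ be proper, $E_\ell$ infinite and $\pi(\ell)=(j,\tau)$. If $j$ is not refuted and $\tau$ is stabilizing for $M_j$ on $E_\ell$, then the first entry of $M_j(\tau)$ is an $A$-index of $E_\ell$.

Indeed, step 2 is completed for the last guess. The $c$ sets are then distinct members of $\mathcal U$ on which $\tau$ is stabilizing. So every entry of $M_j(\tau)$ names one of them, and step 3 is completed with some $k$. The only one of the sets which contains $x_k$ is $U_{\ell,k}=E_\ell$.

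Let $R_y$ be the part of $R$ enumerated in $y$ steps with oracle $K$. Say that $j$ is *ready for $\ell$ at $y$* if $M_j$ has stabilizing sequences below $y$ on $E_\ell$ and on every $E_{\ell'}$ with $\ell'<\ell$ proper and $\ell'\notin R_y$. This is $K$-recursive and persists as $y$ grows.

Now define $\pi$ by the recursion theorem relative to $K$. If a proper $\ell$ enters $R$ at step $y$, take the least $j\le\ell$ which is ready for $\ell$ at $y$ and is not found to be refuted within $\ell$ steps. Put $\pi(\ell)=(j,s_{M_j}(E_\ell))$. In all other cases $\pi(\ell)$ is undefined.

Call $j$ *sound* if it is not refuted and $M_j$ has a stabilizing sequence on $E_\ell$ for every proper $\ell\notin R$. Any $j$ such that $M_j$ learns $\mathcal U$ using $A$ is sound. Fix the least sound $j$. Each smaller number is chosen by $\pi$ for only finitely many $\ell$.

If $j$ is ready for $\ell$ at some $y$ with $\ell\notin R_y$, let $g(\ell)$ be the first entry of $M_j(s_{M_j}(E_\ell))$. By soundness, $g$ is defined on all proper $\ell\notin R$. For almost all proper $\ell\in R$ in the domain of $g$, the function $\pi$ chooses $j$, so (∗) gives the second assertion. The finitely many remaining values of $g$ are corrected by a table. □

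**Theorem 18.** *If $\theta(A)$ is finite and $b\ge2$, then every $b$-learnable class of infinite languages is $b$-learnable using $A$.*

**Proof.** The proof of Theorem 7 applies optimality only to subclasses of the given class. So it suffices to treat $b=2$. Let $M$ be a $2$-tuple learner for a class $S$ of infinite languages. Write $E^i_\ell$ and "$i$-proper" for the above notions at the places $i=1,2$.

First, from an $i$-proper $\ell$ with $E^i_\ell$ infinite, $K$ can compute two $A$-indices one of which is correct for $E^i_\ell$. To see this, note that the sets $E^i_\ell$ with $\ell$ $i$-proper form an explanatorily learnable class. It has a $c$-tuple learner using $A$, where $c=\theta(A)$. Using $K$, find its tuple $(a_1,\ldots,a_c)$ on its least stabilizing sequence for $E^i_\ell$. For each $k$, let $g_k$ be given by Proposition 17 for the set of $\ell$ with $A_{a_k}\ne E^i_\ell$. Some $a_k$ is correct, so some $g_k(\ell)$ is defined. For any $k$ with $g_k(\ell)$ defined, one of $a_k$ and $g_k(\ell)$ is correct.

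Next let $R=\{\ell:E^1_\ell\ne E^2_\ell\}$, and let $g$ be given by Proposition 17 for $R$ at place $1$. Let
$$R'=R\cup\{\ell: g(\ell)\text{ is defined and }A_{g(\ell)}\ne E^1_\ell\},$$
and let $g'$ be given for $R'$ at place $2$.

Let $L\in S$ have label $\ell$. Then $L=E^i_\ell$ for some $i$, and $\ell$ is $i$-proper for each such $i$. By the first step, the learner succeeds whenever it can name such an $i$. It can do so if $\ell$ is proper for only one place. Otherwise it searches for one of the following.

1. A number on which $E^1_\ell$ and $E^2_\ell$ differ. A query to $L$ then determines $i$.
2. Evidence that $g(\ell)$ is defined and $A_{g(\ell)}\ne E^1_\ell$. Then $E^1_\ell$ is finite or equals $E^2_\ell$, so $L=E^2_\ell$.
3. Values for both $g(\ell)$ and $g'(\ell)$. The learner outputs this pair.

If the first two cases do not apply, then $\ell\notin R'$ and the third does. In the third case suppose that $A_{g(\ell)}\ne L$. Then $\ell\in R'$. Also $L=E^2_\ell$, either because $L\ne E^1_\ell$ or by the argument of case 2. Hence $A_{g'(\ell)}=L$. □

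## 7 Open Problems

Theorem 18 does not cover $b=1$, and the numberings of Theorem 11 translate all indices of infinite sets correctly. So the following is not settled here.

**Open Problem 19.** *Is there a numbering of finite threshold using which some explanatorily learnable class of infinite languages is not explanatorily learnable?*

Both halves of the proof of Theorem 8 use a fixed bound on the number of errors.

**Open Problem 20.** *How is optimality for $b$-learning related to optimality for learning with $b$ grammars and an arbitrary finite number of errors?*

## 8 Conclusion

For finite bounds on errors and final grammars, one number describes the criteria of Case's hierarchy for which a universal numbering is optimal, and this number can take every value. Consequently, optimality for $(a,b)$-learning implies optimality for $(a',b')$-learning exactly when $b\le b'$. The incomparability of explanatory and vacillatory optimality found by Jain and Stephan thus depends on the vacillation being unbounded.

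The strictness of the chain rests on non-effective conversions of learners: the effective versions of all these notions coincide with $K$-acceptability. Above the second level it also rests on finite languages.
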